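# Learning DNF formulas with negations when no equivalence query may succeed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tani showed that nonredundant monotone DNF formulas with exactly $k$ terms can be learned in polynomial time by a learner who receives counterexamples but is never told that it has succeeded. We extend this theorem to formulas with negations. Suppose that every term is an essential prime implicant and that at most $d$ terms contain negations, and let $B=(2k/d)^d$. We learn such formulas properly, from at most $k$ counterexamples, in time $\mathrm{poly}(n,k,B)$. Tani's theorem is the case $d=0$. The same query bound holds for all shortest formulas with these parameters, and $B^{\Omega(1)}$ queries are necessary for both classes.

We also show that shortest formulas are detectable in time $\mathrm{poly}(n,k,B)$. For every fixed $d\ge3$, however, they are not polynomial time learnable in Tani's model unless NP = coNP. This gives a conditional negative answer to his question whether the two properties coincide.

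## 1 Introduction

An equivalence query either confirms a hypothesis or supplies a counterexample. Tani [14] asked when a learner can do without the confirmation. His *successful counterexample queries* (SCEX) may be asked only about wrong hypotheses, so the learner must recognize a correct hypothesis by itself. His main result, Theorem 3.2 of [14], adapts Angluin's algorithm [2] to learn nonredundant monotone DNF formulas with exactly $k$ terms from membership queries and SCEX. We know of no extension of this theorem to non-monotone formulas.

Much more is known for ordinary equivalence queries. Blum and Rudich [4] learned $k$-term DNF in time $\mathrm{poly}(n,2^k)$, and Alman, Nadimpalli, Patel and Servedio [1] improved this to $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$. Bshouty [5, 6] learned monotone, and even unate, formulas with a constant number of arbitrary terms added. Proper learning in polynomial time is known for $O(\sqrt{\log n})$ terms; see [7, 11].

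The closest result to ours is due to Bshouty, Goldman, Hancock and Matar [7]. They showed that $k$ counterexamples suffice for $k$-term DNF when $k=O(\log n)$ is known. A bound on the number of counterexamples does not by itself give an SCEX learner, since an earlier hypothesis may already be correct.

In this paper we determine, up to a polynomial, how many queries negations cost in Tani's model. For general formulas, "nonredundant" can mean that every term is an essential prime implicant, or more broadly that the number of terms is minimum. The two meanings agree for monotone formulas. We treat both, and obtain polynomial time proper SCEX learners for

- formulas of essential prime implicants, with any number of terms, of which a constant number are non-monotone;
- formulas of $O(\log n)$ essential prime implicants, with arbitrary negations;
- all shortest DNF formulas with $O(\sqrt{\log n})$ terms.

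Under either meaning, for $k\le n$, polynomially many queries suffice if and only if $\log B=O(\log n)$. In particular, the bound of [1] cannot be attained with SCEX.

The main new tool is Lemma 3.6. From any set of positive examples, membership queries alone produce a function that covers these examples and is *exactly* the disjunction of some terms of the target. The learner can therefore recognize success by counting terms.

We combine two earlier ideas to prove this. The sweep of Lemma 3.4 and the use of universal sets come from Blum and Rudich [4]; see also the "stems" of [1]. The function $h_X$ and Lemma 3.3 come from Bshouty's monotone theory [5]. Reading a term from the neighbors of a suitable example also appears in [3], where the distribution is assumed to supply such examples.

## 2 Preliminaries

### 2.1 Representation classes

A *point* is an element of $\{0,1\}^n$, and $p^i$ is the point $p$ with its $i$-th bit flipped. A *term* is a consistent set of literals, read as their conjunction. We write $g\le f$ if $g$ implies $f$. A term $T\le f$ is an *implicant* of $f$. It is *prime* if no proper subset of it is an implicant. A prime implicant is *essential* if some point, called a *witness*, satisfies it and no other prime implicant.

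For a true point $p$ of $f$, let $Q(p)$ consist of the literals true at $p$ whose variables $x_i$ satisfy $f(p^i)=0$. Every implicant satisfied by $p$ contains $Q(p)$. Also, any two adjacent true points satisfy a common prime implicant. Hence $p$ is a witness for an implicant $T$ if and only if $T=Q(p)$.

We measure negations slightly more generously than in the abstract. A DNF formula has *negation rank* at most $d$ if one can mark at most $d$ objects, each a term or a variable, so that every negative literal occurs in a marked term or on a marked variable. A formula with at most $d$ non-monotone terms qualifies, as does one with at most $d$ negated variables. Deleting terms or literals does not raise the rank. The rank is the size of a minimum vertex cover in a bipartite graph, so it is computable in polynomial time.

For $k\ge1$ and $0\le d\le k$ we use the following classes.

- $\mathrm F(k,d)$ consists of the DNF formulas with at most $k$ terms and negation rank at most $d$.
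- $\mathrm{ESS}(k,d)$ consists of the formulas in $\mathrm F(k,d)$ with $k$ distinct terms, each an essential prime implicant.
- $\mathrm{MIN}(k,d)$ consists of the $\varphi\in\mathrm F(k,d)$ with $\mathrm{size}_d(\varphi)=k$. Here $\mathrm{size}_d$ is the least number of terms in an equivalent formula of negation rank at most $d$.

No implicant is satisfied by witnesses of two different essential prime implicants. Therefore $\mathrm{ESS}(k,d)\subseteq\mathrm{MIN}(k,d)$. For $d=0$ both classes equal Tani's class $k$tMDNF. Throughout,
$$B=(2k/d)^d,\qquad\text{with } B=1 \text{ for } d=0 .$$

### 2.2 Learnability

A learner is a deterministic algorithm that is given $n,k,d$ and may query the target function $f$. A membership query on $p$ returns $f(p)$. The query $\mathrm{SCEX}(h)$ returns an arbitrary point where $h$ and $f$ differ, and *fails* if there is none.

The algorithm *learns* a class if, for every target in the class and every choice of counterexamples, it outputs a representation of $f$ and no query fails. It is *proper* if its hypotheses and its output lie in $\mathrm F(k,d)$. As in Tani's algorithm, intermediate hypotheses may have fewer than $k$ terms.

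## 3 Learning from membership and successful counterexample queries

Our main theorem is as follows. All polynomials in it have absolute degree.

**Theorem 3.1** *Each of $\mathrm{ESS}(k,d)$ and $\mathrm{MIN}(k,d)$ is properly learnable with at most $k$ SCEX and $\mathrm{poly}(n,k,B)$ membership queries.*

1. *For $\mathrm{ESS}(k,d)$ the running time is $\mathrm{poly}(n,k,B)$.*
2. *For $\mathrm{MIN}(k,d)$ the running time is $\mathrm{poly}(n,k,B)$ with an NP oracle, and $\mathrm{poly}(n)2^{O(k^2)}$ without one.*

### 3.1 Test sets

A *pattern* is a consistent set of at most $k$ literals, of which at most $d$ are positive. We use the following fact repeatedly.

**(P)** Choose at most one literal from each term of a formula in $\mathrm F(k,d)$, and negate the chosen literals. If the resulting set is consistent, it is a pattern.

Indeed, its positive literals come from negative literals in distinct terms and on distinct variables. Each marked object accounts for at most one of them.

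**Lemma 3.2** *In time $\mathrm{poly}(n,k,B)$ one can construct a set $A$ of points such that every consistent union of two patterns is satisfied by a point of $A$.*

**Proof.** For $d=0$ take $A=\{0^n\}$. For $d\ge1$ we use two standard constructions.

- A family $H$ of $O(n^2)$ maps $[n]\to[2k]$, constructible in polynomial time, such that any two distinct elements collide under at most a $1/(2k)$ fraction of the maps [8].
- A set $U$ of points, constructible in time $\mathrm{poly}(n)2^{O(d)}$, such that every assignment to at most $4d$ variables extends to a point of $U$ [12].

For each $\eta\in H$, each $u\in U$, and each $I\subseteq[2k]$ with $|I|\le2d$, put into $A$ the point whose $i$-th bit is 1 exactly when $u_i=1$ and $\eta(i)\in I$. There are at most $(ek/d)^{2d}$ sets $I$, and $2^d\le B$, so the time bound holds.

Let $P$ and $N$ index the positive and negative literals of a consistent union of two patterns. Then $|P|\le2d$ and $|N|\le2k$. By averaging, some $\eta$ has at most $2d$ colliding pairs in $P\times N$. Take $I=\eta(P)$. Take $u$ to be 1 on $P$ and 0 on the at most $2d$ elements of $N$ that $\eta$ maps into $I$. The resulting point is 1 on $P$ and 0 on $N$. □

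Fix this set $A$. Let $[z,a]$ be the set of points that agree with $z$ and $a$ wherever these two agree. For a term $C$, let $a|C$ be the point that satisfies $C$ and agrees with $a$ outside the variables of $C$. For a set $X$ of points, define
$$h_X(z)=1\iff X\cap[z,a]\ne\emptyset\ \text{ for every } a\in A .$$
This function is true on $X$, and it can only grow when $X$ grows. The condition $y\in[z,a]$ says that $z_i=y_i$ whenever $y_i\ne a_i$. Thus $h_X$ has a depth-three formula of size $\mathrm{poly}(n,|A|,|X|)$.

**Lemma 3.3** *Let $\psi\in\mathrm F(k,d)$ and let $C$ be a term.*

1. *$C\le\psi$ if and only if $\psi(a|C)=1$ for every $a\in A$.*
2. *If $\psi$ is true on $X$, then $h_X\le\psi$.*
3. *$C\le h_X$ if and only if $X$ meets $[a|C,a]$ for every $a\in A$.*

**Proof.** Suppose $\psi(z)=0$. Choose from each term a literal false at $z$. By (P), some $a\in A$ also falsifies all these literals, so $\psi$ vanishes on $[z,a]$. This proves (2).

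If $z$ satisfies $C$, then $[a|C,a]\subseteq[z,a]$ for every $a$. This gives the "if" part of (3) and, with the preceding paragraph, the "if" part of (1). The converses hold because $a|C$ satisfies $C$. □

### 3.2 Membership queries recover a subformula

In this subsection $\varphi\in\mathrm F(k,d)$ is any formula for the target $f$. Figure 1 gives four procedures. They take true points of $f$ as input, return true points, and use only membership queries.

```
SWEEP(p, a):
    For i = 1, ..., n do
        If p_i ≠ a_i and f(p^i) = 1 then p := p^i;
    return p

DESCEND(p, a):
    Repeat p := SWEEP(p, a) until p no longer changes;
    return p

EXPAND(p):
    L := ∅;
    For each a, b, c ∈ A do
        s := SWEEP(p, b);  y := c|Q(s);
        If f(y) = 1 then add DESCEND(y, a) to L;
    return L

CLOSE(X):
    While some p ∈ X has not been expanded do
        X := X ∪ EXPAND(p);
    return X
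```

Figure 1: The procedures using membership queries

Let $y'=\mathrm{DESCEND}(y,a)$. Then $y'\in[y,a]$, and flipping any bit of $y'$ toward $a$ gives a false point. Hence
$$y'=a|T\quad\text{for every term $T$ of $\varphi$ satisfied by } y'. \tag{3.1}$$
So all outputs of EXPAND lie in one fixed set of at most $k|A|$ points. A call of EXPAND makes $O(n^2|A|^3)$ queries. Therefore $\mathrm{CLOSE}(X)$ adds at most $k|A|$ points and takes time $\mathrm{poly}(n,k,B,|X|)$.

**Lemma 3.4** *Let $f(p)=1$. There are $b\in A$ and a term $T$ of $\varphi$ such that both $p$ and $s=\mathrm{SWEEP}(p,b)$ satisfy $T$, and $T\setminus Q(s)$ is a pattern.*

**Proof.** Call the terms satisfied by $p$ *live* and the others *dead*. Choose from each dead term a literal false at $p$, and let $\rho_0$ be the set of their negations.

Starting with $\rho=\rho_0$, go through $x_1,\dots,x_n$, skipping the variables of $\rho_0$. If $x_i$ occurs in some but not all live terms, add to $\rho$ the literal on $x_i$ that is false at $p$, and declare dead the live terms in which $x_i$ occurs.

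At least one term stays live. At every stage, each dead term contradicts the current $\rho$. Each added literal negates a literal of a term that dies at that step, so the final $\rho$ is a pattern by (P). Choose $b\in A$ satisfying it.

We claim that after step $i$ of $\mathrm{SWEEP}(p,b)$, the current point satisfies the part of $\rho$ built so far and all terms then live. This holds initially. At step $i$ there are three cases.

- If $x_i$ is a variable of $\rho_0$, then $b_i=p_i$ and nothing changes.
- If a literal is added at step $i$, then $b_i\ne p_i$. The flip is made, since the surviving live terms do not involve $x_i$.
- Otherwise $x_i$ occurs in all live terms or in none. In the first case a flip would falsify every term, so it is not made. In the second case a flip preserves the claim.

Let $T$ be live at the end. Both $p$ and $s$ satisfy $T$. A variable of $T$ that does not occur in $\rho$ occurs in all the final live terms. Flipping it in $s$ falsifies every term, so its literal belongs to $Q(s)$. The other literals of $T$ belong to $\rho$, because $s$ satisfies both $T$ and $\rho$. Thus $T\setminus Q(s)\subseteq\rho$. □

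**Lemma 3.5** *Let $f(p)=1$ and $L=\mathrm{EXPAND}(p)$. Then $T\le h_L$ for some term $T$ of $\varphi$ satisfied by $p$.*

**Proof.** Take $b,s,T$ from Lemma 3.4 and put $\pi=T\setminus Q(s)$. Recall that $Q(s)\subseteq T$. Fix $a\in A$.

Call a term of $\varphi$ *bad* if it has a literal that is false at $a$ and does not belong to $T$. Choose one such literal from each bad term, and let $\sigma$ be the set of their negations. Then $\sigma$ is satisfied by $a$, is a pattern, and is consistent with $T$. So some $c\in A$ satisfies $\pi\cup\sigma$.

The point $y=c|Q(s)$ satisfies $T$. It also satisfies $\sigma$, since $Q(s)$ is consistent with $\sigma$. Hence $y'=\mathrm{DESCEND}(y,a)$ is put into $L$. As $y'\in[y,a]$, it satisfies $\sigma$, and so it satisfies no bad term.

By (3.1), $y'=a|T'$ for a term $T'$ that is not bad. Every literal of $T'$ that is false at $a$ belongs to $T$, so $y'\in[a|T,a]$. Since $a$ was arbitrary, Lemma 3.3(3) gives $T\le h_L$. □

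**Lemma 3.6** *Let $X_0$ be a set of true points and let $X=\mathrm{CLOSE}(X_0)$. Let $\varphi_X$ be the disjunction of the terms of $\varphi$ that imply $h_X$. Then $h_X\equiv\varphi_X$.*

**Proof.** By definition $\varphi_X\le h_X$. For each $p\in X$ we have $\mathrm{EXPAND}(p)\subseteq X$, so $p$ satisfies a term of $\varphi_X$ by Lemma 3.5. Since $\varphi_X\in\mathrm F(k,d)$, Lemma 3.3(2) gives $h_X\le\varphi_X$. □

This already has a consequence for ordinary equivalence queries. It keeps the bound of $k$ counterexamples from [7] when there are many terms and few negations.

**Proposition 3.7** *$\mathrm F(k,d)$ is learnable from membership and ordinary equivalence queries in time $\mathrm{poly}(n,k,B)$, with depth-three hypotheses and at most $k$ counterexamples.*

**Proof.** Start with $X=\emptyset$ and propose $h_X$. On receiving a counterexample $p$, replace $X$ by $\mathrm{CLOSE}(X\cup\{p\})$ and repeat. By Lemma 3.6, every counterexample is a true point, and every round adds a term to $\varphi_X$. At all times $|X|\le k+k|A|$. □

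### 3.3 Nonredundant $k$-term DNF is learnable from SCEX

**Proof of Theorem 3.1(1).** Let $\varphi\in\mathrm{ESS}(k,d)$. The learner starts with the empty disjunction $\psi$ and repeats the following while $\psi$ has fewer than $k$ distinct terms.

1. Obtain $p=\mathrm{SCEX}(\psi)$ and compute $L=\mathrm{EXPAND}(p)$.
2. For each $y\in L$, test whether $Q(y)\le f$ by Lemma 3.3(1). If so, add $Q(y)$ to $\psi$.

An added term $Q(y)$ is the only prime implicant satisfied by $y$, so it is a term of $\varphi$. While a term of $\varphi$ is missing from $\psi$, its witness is a counterexample. Thus no SCEX fails, every counterexample is a true point, and the final $\psi$ is $\varphi$. It remains to show that each round adds a new term.

By Lemma 3.5, some term $T$ satisfied by $p$ implies $h_L$. It is not yet in $\psi$. Let $q$ be a witness for $T$. From each other term $T'$ of $\varphi$ choose a literal false at $q$, on a variable outside $T$ whenever possible. By (P), some $a\in A$ falsifies all the chosen literals.

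Since $h_L(q)=1$, there is $y\in L\cap[q,a]$. This true point falsifies all the chosen literals, so it satisfies $T$. In particular it agrees with $q$ on the variables of $T$.

Let $x_i$ be a variable of $T$. Then $y^i$ falsifies $T$, and we check that it falsifies every other term $T'$.

- If the literal chosen from $T'$ is on a variable outside $T$, it is still false at $y^i$.
- Otherwise $q$ satisfies all literals of $T'$ on variables outside $T$. Since $f(q^i)=0$, some literal of $T'$ on a variable of $T$ is false at $q^i$, and hence at $y^i$.

Therefore $Q(y)=T$, and $T$ is added. There are at most $k$ rounds, each taking time $\mathrm{poly}(n,k,B)$. □

**Proof of Theorem 3.1(2).** Let $\varphi\in\mathrm{MIN}(k,d)$. The learner starts with $X=\emptyset$ and repeats the following.

1. Compute a formula $\psi\in\mathrm F(k,d)$ equivalent to $h_X$ with as few terms as possible.
2. If $\psi$ has $k$ terms, output $\psi$ and halt.
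3. Otherwise obtain $p=\mathrm{SCEX}(\psi)$ and replace $X$ by $\mathrm{CLOSE}(X\cup\{p\})$.

By Lemma 3.6, $\psi$ exists and has at most as many terms as $\varphi_X$. If $\psi$ has $k$ terms, then $\varphi_X=\varphi$ and the output is correct. If it has fewer, then $\psi\not\equiv f$ because $\mathrm{size}_d(f)=k$, so the SCEX does not fail. The query bounds follow as in Proposition 3.7.

Step 1 uses no queries, and it remains to bound its time. By Lemma 3.3(2), a formula in $\mathrm F(k,d)$ is equivalent to $h_X$ exactly when it is true on $X$ and all its terms imply $h_X$. By Lemma 3.3(3), this can be checked in time $\mathrm{poly}(n,k,B)$. So an NP oracle finds a shortest such formula by prefix search.

Without the oracle, we apply the earlier lemmas to the function $h=h_X$, which we can evaluate ourselves. In the rest of this proof, SWEEP and $Q$ refer to $h$. Fix a shortest formula $\psi^*\in\mathrm F(k,d)$ for $h$. By deleting literals we may assume that its terms are prime.

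Let $T$ be a term of $\psi^*$. Some $p\in X$ satisfies $T$ and no other term, since otherwise Lemma 3.3(2) would allow us to delete $T$. By Lemma 3.4, for some $b\in A$ the point $s=\mathrm{SWEEP}(p,b)$ satisfies $T$ and $|T\setminus Q(s)|\le k$.

For every $p\in X$ and $b\in A$, we therefore search to depth $k$, starting from $C=Q(s)$.

- If $C\le h$, end this branch, and record $C$ if it is prime.
- Otherwise Lemma 3.3(1) gives a false point $z$ satisfying $C$. Flip bits of $z$ toward $s$, keeping it false, until no such flip is possible. For each position where $z$ and $s$ still differ, branch by adding to $C$ the literal true at $s$.

Each node has at most $k$ branches. Indeed, each remaining flip makes $z$ true, and a term of $\psi^*$ satisfied after two different single flips would be satisfied by $z$.

If $C\subsetneq T$ and $s$ satisfies $T$, then $C$ is not an implicant, and some branch adds a literal of $T\setminus C$ because $z$ falsifies $T$. Hence every term of $\psi^*$ is recorded.

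A function with a $k$-term DNF has at most $2^k-1$ prime implicants [9]. We can thus try all sets of at most $k$ recorded terms. Since $B=2^{O(k)}$, the total time is $\mathrm{poly}(n)2^{O(k^2)}$. □

### 3.4 The number of queries is optimal up to a polynomial

**Theorem 3.8** *Let $d\le k\le n$. Even with arbitrary hypotheses and unlimited time, a learner using membership queries and SCEX needs in the worst case*

1. *at least $\sum_{i=2}^d\binom ki$ queries for $\mathrm{MIN}(k,d)$;*
2. *at least $B^{1/9}$ queries for $\mathrm{ESS}(k,d)$, and hence for $\mathrm{MIN}(k,d)$, if $d\ge12$.*

**Proof.** We use a teaching set argument [10]. Run the learner on $f=x_1\vee\dots\vee x_k$. Each query gives one point, either the queried point or the counterexample. If another function $g$ in the class agreed with $f$ on all these points, the same run would be valid for $g$, and its output would be wrong. So these points must distinguish $f$ from every such $g$. Below, the *support* of a point means its set of 1-positions in $[k]$.

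(1) Let $S\subseteq[k]$ with $2\le|S|\le d$, and order $S$ cyclically. For each $i\in S$, replace the term $x_i$ by $x_i\bar x_j$, where $j$ follows $i$. The resulting formula differs from $f$ exactly at the points with support $S$.

This formula is true at the first $k$ unit vectors and false at $0^n$. An implicant satisfied by the $i$-th unit vector contains $x_i$, so $k$ terms are necessary. Thus the formula lies in $\mathrm{MIN}(k,d)$, and each $S$ requires its own query.

(2) Let $\ell=\lfloor d/6\rfloor$, so that $\ell\ge2$ and $\ell\ge d/9$. Identify $\mathbb Z_\ell\times\mathbb Z_3$ with a set $V\subseteq[k]$ by a uniformly random injection. The *successors* of $(t,u)$ are $(t+1,u)$ and $(t+1,u+1)$. Put
$$g=\bigvee_{i\in[k]\setminus V}x_i\ \vee\bigvee_{(t,u)\in V}x_{(t,u)}\,\bar x_{(t+1,u)}\,\bar x_{(t+1,u+1)} .$$
This formula has $k$ terms, of which $3\ell\le d/2$ are non-monotone. A point is false exactly when its support $Z$ lies in $V$ and every element of $Z$ has a successor in $Z$.

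We check that $g\in\mathrm{ESS}(k,d)$. A term $x_i$ has the $i$-th unit vector as a witness. For the other terms it suffices, by translation, to treat $(0,0)$. Let
$$Z_0=\{(t,2):t\in\mathbb Z_\ell\}\cup\{(2,1)\}.$$
A point with support $Z_0\cup\{(0,0)\}$ satisfies the term of $(0,0)$. Removing $(0,0)$ makes $g$ false, since every element of $Z_0$ has a successor in $Z_0$. Adding $(1,0)$ or $(1,1)$ also makes $g$ false, since each of these is a successor of $(0,0)$ and has the successor $(2,1)$. So this point is a witness.

If $f$ and $g$ differ at a point, its support is contained in $V$ and meets all $\ell$ layers $\{t\}\times\mathbb Z_3$. For any fixed point, this has probability at most
$$(3\ell/k)^\ell\le(d/2k)^{d/9}=B^{-1/9}.$$
Hence fewer than $B^{1/9}$ points cannot distinguish $f$ from all these formulas $g$. □

## 4 Detectability

Following [14], a *detector* for a class receives a formula $\varphi$ in the class and a membership oracle for a function $g$ in the class, and decides whether $g\equiv\varphi$. Like a learner, it is given $n,k,d$.

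### 4.1 MIN($k,d$) is detectable

The next theorem extends Proposition 4.5 of [14], which is the case $d=0$.

**Theorem 4.1** *$\mathrm{MIN}(k,d)$ is detectable in time $\mathrm{poly}(n,k,B)$.*

**Proof.** Let $X_0=\{a|T: a\in A,\ T\text{ a term of }\varphi\}$. Compute $X=\mathrm{CLOSE}(X_0)$, answering its queries by evaluating $\varphi$. Accept if and only if $g$ agrees with $\varphi$ on $X_0$ and on all the queried points.

Clearly we accept when $g\equiv\varphi$. Conversely, suppose we accept. By Lemma 3.3(2) and (3), $h_X\equiv\varphi$. Our computation is also a valid run of CLOSE for $g$. So by Lemma 3.6, $\varphi$ is equivalent to the disjunction of some terms of a formula in $\mathrm F(k,d)$ for $g$. Since $\mathrm{size}_d(\varphi)=k$, these are all the terms of that formula, and $g\equiv\varphi$. □

### 4.2 Detectability does not give an efficient SCEX learner

For fixed $d$, the class $\mathrm{MIN}(k,d)$ is detectable in time $\mathrm{poly}(n,k)$. By Proposition 3.7, it is also learnable in such time with ordinary equivalence queries. Nevertheless the following holds.

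**Theorem 4.2** *Fix $d\ge3$, and consider learning $\mathrm{MIN}(k,d)$ from membership queries and SCEX in time $\mathrm{poly}(n,k)$.*

1. *If this is possible with arbitrary Boolean circuits as hypotheses, then $\mathrm{NP}=\mathrm{coNP}$.*
2. *It is possible properly if and only if $\mathrm P=\mathrm{NP}$.*

**Proof.** Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of a graph $G$. Subdividing every edge twice raises it by the number of edges [13], and gives a graph with an explicit 3-coloring. We may also add isolated vertices. Hence deciding whether $\mathrm{vc}(G)\ge\kappa$ is coNP-complete even when the vertex set $V$ is given with a partition into independent sets $V_1,\dots,V_d$, each of size at least $d$. Put $m=|V|$.

*The formula.* Regard the vertices as variables, and let $W_j=V_j\cup\{w_j\}$ with a new variable $w_j$. We identify a set of variables both with a monotone term and with the point that is 1 exactly on that set.

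A *transversal* consists of one variable from each $W_j$. Let $w=\{w_1,\dots,w_d\}$. For an edge $e$, let $\tau_e$ be the transversal consisting of the ends of $e$ and of $w_j$ in each remaining block. Let $D$ be the set of all transversals other than $w$ and the $\tau_e$.

Introduce further variables $Y=\{y_0\}\cup\{y_\tau:\tau\in D\}$, and $s_i,t_i$ for $i\in[m]$. Let $E_j=\bigwedge_{x\in W_j}\bar x$. For $S\subseteq V$ put
$$\varphi_S=\bigvee_{j=1}^d E_j\ \vee\bigvee_{\tau\in D}\bigl(\tau\cup\{y_\tau\}\bigr)\ \vee\bigvee_{i=1}^m s_it_i\ \vee\bigvee_{v\in S}\bigl(\{v\}\cup Y\bigr).$$
Let $f=\varphi_V$ and $K=d+|D|+m$. The construction has size $m^{O(d)}$. We claim that
$$\mathrm{size}_d(f)=K+\mathrm{vc}(G). \tag{4.1}$$

Let $S$ be a vertex cover. A point that contains $\{v\}\cup Y$ and satisfies no $E_j$ contains a transversal through $v$. This transversal either belongs to $D$, or is some $\tau_e$ and so meets $S$. In both cases the point satisfies $\varphi_S$. Hence $\varphi_S\equiv f$, which proves the upper bound in (4.1).

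For the lower bound, let $\psi\equiv f$ have negation rank at most $d$. Every transversal is a false point, while $w\setminus\{w_j\}$ is true. A term $U_j$ of $\psi$ satisfied by this point must therefore negate every variable of $W_j$. It follows that $U_1,\dots,U_d$ are distinct. Each negates more than $d$ variables, so each must be marked, and all other terms of $\psi$ are monotone.

Consequently, every true point that contains a transversal contains a monotone term of $\psi$. We apply this to three kinds of points.

- A term contained in $\tau\cup\{y_\tau\}$, with $\tau\in D$, equals that set. Indeed, deleting $y_\tau$ gives a false point, and so does replacing a variable of $\tau$ by another one from its block.
- A term contained in $w\cup\{s_i,t_i\}$ contains $s_i$, since $w\cup\{t_i\}$ is false.
- A term contained in $\tau_e\cup Y$ contains an end of $e$, since $w\cup Y$ is false. It contains no other vertex.

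No term is of two kinds. The first two kinds give at least $|D|+m$ terms. Choosing one vertex from each term of the third kind gives a vertex cover. Together with the $U_j$, this proves (4.1).

*Hidden points.* We use a device of Angluin [2]. For $I\subseteq[m]$ let
$$z_I=w\cup Y\cup\{s_i:i\in I\}\cup\{t_i:i\notin I\}.$$
This point is false and all its proper supersets are true. So adding the monotone term $z_I$ changes the function only at $z_I$, and raises $\mathrm{size}_d$ by at most one.

After $r$ different terms $z_I$ have been added, $\mathrm{size}_d$ is at least $r$. Indeed, removing any $s_i$ or $t_i$ from an added point $z_I$ gives a false point. An implicant satisfied by $z_I$ thus contains all these variables, and is satisfied by no other $z_{I'}$.

*The reduction.* Suppose a learner runs in polynomial time $q(n,k)$. An *$f$-run with parameter $k$* is a computation on input $n,k,d$ that halts within $q(n,k)$ steps, in which membership queries are answered according to $f$ and every SCEX receives a genuine counterexample with respect to $f$.

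We claim that, for all sufficiently large $m$, we have $\mathrm{vc}(G)\ge\kappa$ if and only if an $f$-run exists for some $k$ with $K+\kappa\le k\le K+m$.

If $\mathrm{vc}(G)\ge\kappa$, take $k=\mathrm{size}_d(f)$. Then every choice of counterexamples gives an $f$-run.

Conversely, suppose such a run exists but $\mathrm{vc}(G)<\kappa$, so that $\mathrm{size}_d(f)<k$. For large $m$ we have $2^m\ge q(n,k)+2k$. Hence there are two disjoint lists of $k$ points $z_I$, none of which occurs in the run as a membership query or a counterexample.

Add the terms of either list to $f$ one at a time. The value of $\mathrm{size}_d$ starts below $k$, rises by at most one at each step, and ends at $k$ or more. So it equals $k$ after some positive number of steps. The two lists give two different functions in $\mathrm{MIN}(k,d)$, and the run is valid for both. Its output cannot equal both, a contradiction.

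An $f$-run can be verified in polynomial time. Thus a coNP-complete problem lies in NP, which proves (1).

For a proper learner, we can find the counterexamples ourselves. We apply Lemma 3.3(1), with parameters $K+m$ and $d$, to test each term of the hypothesis against $f$ and each term of $f$ against the hypothesis. We simulate one run for each $k$, abandoning it if it exceeds the time bound or proposes a hypothesis that is improper or equivalent to $f$. This decides whether $\mathrm{vc}(G)\ge\kappa$ in polynomial time, so $\mathrm P=\mathrm{NP}$. The other direction of (2) follows from Theorem 3.1(2). □

## 5 Concluding remarks

For $k\le n$, Theorems 3.1 and 3.8 determine the query complexity of both classes of nonredundant formulas up to a polynomial, although the exponents of $B$ in the two bounds do not match. Theorems 4.1 and 4.2 show that, with $k$ supplied as input, polynomial time detectability and polynomial time learnability from SCEX differ unless NP = coNP. They differ even for a class that is efficiently learnable with ordinary equivalence queries.

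We have not determined whether $\mathrm{MIN}(k,1)$ and $\mathrm{MIN}(k,2)$ are polynomial time learnable from SCEX. We also leave open whether Theorem 3.1 extends to the almost unate formulas of [6], in which the preferred sign of each variable is unknown.
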